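\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Approaching the Erasure Capacity to Within $\Delta$ in Nearly
$\Delta^{-1/2}$ Iterations by Coupling Component Codes of
Polylogarithmic Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many iterations a coupled code needs to operate
within $\Delta$ of the capacity of the binary erasure channel (BEC), when its
component decoders are unchanged and exchange only individual bits. The
expected answer, conjectured by Khandekar and McEliece and proved for several
classical ensembles, is of order $1/\Delta$. We show that for every fixed
$\eta>0$ and all small $\Delta$, $\Delta^{-1/2-\eta}$ parallel iterations
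suffice with suitable component codes of length polylogarithmic in $1/\Delta$.
We prove this for codes of nearly optimal length $\Delta^{-2-\eta}$ with block
erasure probability at most $\Delta$. We also prove it, under exact density
evolution and with residual erasure rate at most $\Delta$, for partially
information coupled ensembles whose coupled bits are punctured. Conversely,
under density evolution every ensemble with components of length
$o(\log(1/\Delta))$ needs at least $\Delta^{-1+o(1)}$ parallel iterations for
the same task.
\end{abstract}

\section{Introduction}
Coupling builds a long code from short code blocks (CBs) that share bits. In
partially information coupled turbo codes (PIC-TCs) \cite{Yang,PIC}, the shared
bits are information bits of both CBs. In the parity coupled variant
\cite{PPC}, parity bits of one CB are information bits of another. A main
attraction of these methods, stressed in \cite{PIC}, is that any systematic
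component code can be used with its own encoder and decoder. The density
evolution (DE) analysis in \cite{PIC} allows an unlimited number of iterations.
In that regime, capacity is now known to be achievable by spatially coupled
low-density parity-check (LDPC) codes \cite{KRU}, by coupled turbo codes with
repetition on the binary erasure channel (BEC) \cite{GSC}, and by uncoupled LDPC
ensembles (see \cite{KU}, which builds on work of Mergen).

What remains is the price in iterations. Khandekar and McEliece \cite{KM}
conjectured that a gap $\Delta$ to capacity costs on the order of $1/\Delta$
iterations. Sason and Wiechman \cite{SW} proved such a lower bound on the BEC
for LDPC, irregular repeat-accumulate and accumulate-repeat-accumulate ensembles
with a nonvanishing fraction of degree-two variable nodes. The same order
appears for polar codes \cite{Arikan}. Simplified successive cancellation takes
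$O(n^{1-1/\mu})$ parallel steps at length $n$ and scaling exponent $\mu$
\cite{MHCG}. At $n=\Delta^{-\mu}$ this bound is $\Delta^{-(\mu-1)}$, which is
not below $1/\Delta$ even at the optimal value $\mu=2$ approached by large
kernels \cite{FHMV}.

For this work, we take the freedom in \cite{PIC} to choose the component code
literally, and ask whether it can change the exponent. The question is
meaningful only for short components, since a single CB of length about
$\Delta^{-2}$ needs no iterations. We therefore allow only lengths
polylogarithmic in $1/\Delta$. For comparison, the parity checks of an LDPC code
must already have logarithmic length \cite{KU}.

In this paper, we prove three results for the BEC, for any fixed $\eta>0$ and
all small $\Delta$. First, copies of one component code of polylogarithmic
length can be coupled into a code of length at most $\Delta^{-2-\eta}$ and gap
at most $\Delta$ that is decoded in $\Delta^{-1/2-\eta}$ parallel iterations,
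except with probability $\Delta$ (Theorem~\ref{th:finite}). Second, the same
number of iterations brings the residual erasure rate to $\Delta$ under exact
DE, for ensembles that share only punctured information bits
(Theorem~\ref{th:de}). Third, under DE no exponent below one is possible with
components of sublogarithmic length (Theorem~\ref{th:lower}).

Our multilevel structure descends from generalized concatenation \cite{BZ},
polar codes with large random kernels \cite{FHMV}, and pruning \cite{WD}. The
new point is that its decoding stages can overlap. Two CBs that collect
consecutive parity bits from the \emph{same} lower CBs see almost the same
erasures. If their erasure counts fluctuate by about $W$, the difference of the
counts fluctuates by only about $\sqrt W$. The second CB therefore needs to
trail the first by about $\sqrt W$ steps rather than $W$, and this saving is
multiplied over the levels.

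\section{Coupled Codes}
In this section, we define coupled codes and their decoding. After that, we
describe the construction.

\subsection{Graph Model and Decoding}
We use normal graphs \cite{Forney}. A \emph{coupled code} consists of finitely
many CBs, where CB $a$ is a binary linear code of dimension $k_a$. Each
coordinate of a CB is either \emph{transmitted} over the BEC with erasure
probability $\epsilon\in(0,1)$, or \emph{coupled}, that is, identified with one
coordinate of another CB and not sent. Puncturing and zero padding are absorbed
into the CBs. A bit that is both shared and sent, as in \cite{PIC}, is
represented by a repetition CB of length three.

With $n$ transmitted and $n_c$ coupled bits, the \emph{design dimension} is
$k=\sum_a k_a-n_c$ and the \emph{design gap} is $1-\epsilon-k/n$. The code is
\emph{information coupled} if the coupled coordinates of every CB lie in an
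information set of that CB. In that case there are exactly $k$ information bits,
and all CBs can be encoded in parallel by their systematic encoders.

A component decoder returns every coordinate that is determined by the known
ones. In a \emph{parallel iteration}, each CB is decoded once, using the results
of the previous iteration.

A coupled code is also the base graph of an ensemble of random lifts. For large
lifts, a fixed number of iterations is described exactly by DE \cite{RU}.
Suppose that the coordinates of a CB are known independently with probabilities
$x=(x_j)$, and let $f_j(x)$ be the probability that coordinate $j$ is determined
by the other known coordinates. DE starts from the outputs $f(0)$. In each
iteration it evaluates $f(x)$, where $x_j=1-\epsilon$ on a transmitted
coordinate and $x_j$ is the last output of the neighboring CB on a coupled one.

The a-posteriori erasure probability of a transmitted bit is $\epsilon(1-f_j)$.
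For a coupled bit, it is the product of the values $1-f_j$ at its two ends. The
\emph{residual} is the sum of these probabilities over all transmitted and
coupled bits, divided by $n$. DE is monotone in its inputs and in time.

\subsection{Construction}\label{sec:con}
Fix integers $g\ge1$, $m\ge4$ and $d\ge2$, and put
\begin{gather*}
r=gm^4,\quad W=gm^2,\quad K=r+3W,\quad A=20gm,\\
n_0=r^d,\quad \gamma=(5/m^2)^d,\quad \delta=10\,n_0 2^{-g}.
\end{gather*}
We assume $\delta<1$. Note that $K\le 2r$ and $r/W=m^2$.

1) \emph{Mother code.} It is systematic, with $K$ information bits and $2K$
parity bits given by the rows of a binary matrix $G$. For
$E\subseteq[K]=\{1,\dots,K\}$, parity bit $i$ is a \emph{pivot} of $E$ if row
$i$, restricted to $E$, is not in the span of the earlier restricted rows. A
pivot of $E$ is a pivot of every superset of $E$. A parity bit that is not a
pivot is determined by the earlier pivots and the information bits outside $E$.

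Call $E$ \emph{regular} if all $i\le|E|-g$ are pivots and there are $|E|$ pivots
among the first $|E|+g$ rows. For uniformly random $G$, each condition fails
with probability at most $2^{-g}$. Summing over the $K+1$ sizes, we can fix $G$
so that, for every size, the fraction of irregular sets is at most
\begin{equation}\label{eq:d0}
\delta_0=2(K+1)2^{-g}<1/(2r)\le 1/K .
\end{equation}
In particular, all sets of size $K$ or $K-1$ are regular. Thus $G$ has rank $K$.
Every $E$ then has exactly $|E|$ pivots, and these determine the information
bits in $E$ once the others are known.

2) \emph{Coupling.} Let $\mathcal Y=\{-2W,\dots,2W\}$. A \emph{stack} has $d$
levels. Level $l$ contains one copy of the mother code for every pair
$(\mathbf y,\mathbf j)$, where
$\mathbf y=(y_1,\dots,y_{l-1})\in\mathcal Y^{l-1}$ is its \emph{label} and
$\mathbf j=(j_{l+1},\dots,j_d)\in[r]^{d-l}$.

The information bits of this CB are $r$ \emph{inputs}, indexed by $j_l\in[r]$,
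and $3W$ private punctured \emph{dummy} bits. They are placed in $[K]$ by an
independent uniform interleaver. The CB has an integer \emph{center} $c$, defined
below, and its parity bits are used as follows.
\begin{itemize}
\item Those of index below $c-2W$ are \emph{frozen} to zero.
\item For $y\in\mathcal Y$, parity bit $c+y$ is its \emph{output} $y$. If $l<d$,
this bit is input $j_{l+1}$ of the level-$(l+1)$ CB
$((\mathbf y,y),(j_{l+2},\dots,j_d))$, which we call its \emph{receiver}.
\item The remaining ones are punctured.
\end{itemize}
The $n_0$ inputs of level 1 are the \emph{external inputs}. We regard them as
bits of level 0, received by their level-1 CBs. The outputs of level $d$ are the
\emph{top outputs}. Since $|\mathcal Y|/r\le5/m^2$, there are at most
$\gamma n_0$ top outputs and at most $2n_0/r$ CBs.

3) \emph{Centers.} The stack is designed for external inputs that are erased
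independently, with probabilities that may depend on $j_1$ only. We define
centers and \emph{flags} together, level by level. An external input is flagged
if it is erased. For a CB $X$, let $E(X)\subseteq[K]$ be the positions of its
flagged inputs and its dummy bits. An output of $X$ is flagged if it is a pivot
of $E(X)$. The center of $X=(\mathbf y,\mathbf j)$ is
\begin{equation}\label{eq:center}
c(X)=b(\mathbf y)+(j_{l+1}\bmod W),
\end{equation}
where $b(\mathbf y)$ is a nearest integer to $\E|E(X)|$, and the second term is
omitted at level $d$. By induction, the law of $|E(X)|$ depends only on
$\mathbf y$. Since $3W\le c<K+W$, all parity indices used above lie in $[2K]$.

\begin{remark}
Flags serve only for the design and the analysis. The decoder does not compute
them, and every CB uses the decoder of the mother code.
\end{remark}

\section{Performance Analysis}
In this section, we first describe the typical flags and bound the decoding time
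of a stack. We then carry out DE and prove the lower bound.

\subsection{Typical Erasure Patterns}
The \emph{load} of a CB is $Y(X)=|E(X)|-c(X)$. Two CBs of level $l\ge2$ are
\emph{consecutive} if their indices agree except that $y_{l-1}$ differs by one.

\begin{lemma}\label{le:good}
With probability at least $1-\delta$ over the erasures and interleavers, the
following hold:
\begin{enumerate}
\item[(a)] $E(X)$ is regular for every CB $X$;
\item[(b)] $|Y(X)|\le 2W-g$ for every CB $X$;
\item[(c)] $|Y(X)-Y(X')|\le5gm$ for all consecutive $X,X'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given its size, $E(X)$ is uniform, so (a) fails at $X$ with probability at most
$\delta_0$.

The $r$ input flags of $X$ depend on disjoint sets of external inputs and
interleavers, and are therefore independent. By Hoeffding's inequality, $|E(X)|$
is within $3W/4\le W-g-1$ of its mean, except with probability
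$2e^{-9g/8}$. Together with \eqref{eq:center}, this gives (b).

Consecutive CBs $X,X'$ receive outputs $y$ and $y+1$ of the same $r$ CBs
$Z_1,\dots,Z_r$. Hence $|E(X)|-|E(X')|=\sum_j\zeta_j$, with independent
$\zeta_j\in\{-1,0,1\}$. If $E(Z_j)$ is regular, then $\zeta_j\ne0$ requires
$|Y(Z_j)-y|\le g$. The sizes $|E(Z_j)|$ have a common law, and each shift in
\eqref{eq:center} is used by $m^2$ of the $Z_j$. For each value of the size, at
most $2g+1$ shifts satisfy this inequality. Therefore
\[
\sum\nolimits_j\E\zeta_j^2\le r\delta_0+(2g+1)m^2\le4gm^2 .
\]
By Bernstein's inequality, $\sum_j\zeta_j$ deviates from its mean by more than
$4gm$ with probability at most
\[
2\exp\Big(-\frac{16g^2m^2}{8gm^2+16gm/3}\Big)\le2e^{-g}.
\]
The CBs $X$ and $X'$ have the same shift, and rounding contributes at most one.
This gives (c).

Finally, the union bound gives
$(2n_0/r)(\delta_0+4e^{-g})\le\delta$.
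\end{proof}

We call an erasure pattern \emph{good} if (a)--(c) hold. Keeping the centers, we
now fix the interleavers so that the pattern is good with probability at least
$1-\delta$ over the erasures alone.

In a good pattern, every frozen bit is a pivot, and every other pivot is an
output. Let $F$ be the total number of frozen bits minus the total number of
dummy bits. Equating $|E(X)|$ with the number of pivots and summing over all CBs,
we obtain
\begin{multline}\label{eq:count}
\#\{\text{erased external inputs}\}\\
=F+\#\{\text{flagged top outputs}\}.
\end{multline}
In particular, $F\le n_0$. All bits of a stack are linear functions of the
external inputs and the dummy bits. Its configurations with zero frozen bits
therefore form a space of dimension at least $n_0-F$.

\subsection{Number of Iterations}
Put $a_l=A^{d-l}$ for $0\le l\le d$. The \emph{stage} of top output $y_d$ of the
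CB with label $(y_1,\dots,y_{d-1})$ is the integer $\sum_{l=1}^d a_ly_l$. It does
not depend on the erasures. There are at most $8WA^{d-1}+1\le A^{d+1}$ stages.

\begin{lemma}\label{le:time}
Consider a good pattern.
\begin{enumerate}
\item[(i)] Given the unerased external inputs and the flagged top outputs,
$A^{d+1}$ parallel iterations recover all inputs and outputs of all CBs. These
also determine the dummy bits.
\item[(ii)] Every unflagged top output is determined by the unerased external
inputs and the flagged top outputs of strictly smaller stage.
\end{enumerate}
\end{lemma}
\begin{proof}
We assign times from the top down. Write $(X,y)$ for output $y$ of $X$. For a
top output $z$, let $t(z)$ be its stage. For a CB $X$, let $t(X)=t(X,Y(X))$. For
a bit $z$ with receiver $X$, let $t(z)=t(X)$.

For $X$ at level $l$, unwinding this definition gives
\[
t(X,y)=\sum\nolimits_{i<l}a_iy_i+a_ly+\sum\nolimits_{i>l}a_iY_i ,
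\]
where $Y_i$ is the load of a CB of level $i$, and $Y_{l+1}$ is the load of the
receiver of $(X,y)$. When $y$ grows by one, the receiver is replaced by a
consecutive CB. Thus $Y_{l+1}$ changes by at most $5gm=A/4$ by (c), and each
later $Y_i$ changes by at most $4W$ by (b). The last sum therefore changes by at
most $a_l(1/4+8W/A^2)\le a_l/2$, so that
\begin{equation}\label{eq:step}
a_l/2\le t(X,y+1)-t(X,y)\le3a_l/2 .
\end{equation}

Give each bit $z$ of level $l$ the \emph{deadline}
\[
\tau(z)=\begin{cases}t(z)+a_l/8,&z\text{ flagged},\\
t(z)-a_l/8,&z\text{ unflagged}.\end{cases}
\]
We claim that each bit $z$ not given in (i) can be computed by one CB from
frozen bits and bits with deadline at most $\tau(z)-1/4$. Let $X$ be a CB of
level $l$. Its inputs have deadlines $t(X)\pm Aa_l/8$, and
\begin{equation}\label{eq:A}
A/8\ge 3g/2+1/8+1/4 .
\end{equation}

1) Let $z=(X,y)$ be an unflagged output. Then $X$ computes $z$ from its
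unflagged inputs and its flagged outputs $y'<y$. By \eqref{eq:step}, the latter
have deadlines at most $\tau(z)-a_l/4$. Regularity gives $y>Y(X)-g$, and hence
\[
\tau(z)\ge t(X)-(3g/2+1/8)a_l .
\]
By \eqref{eq:A}, the unflagged inputs also have deadlines at most
$\tau(z)-a_l/4$.

2) Let $z$ be a flagged input of $X$. Then $X$ computes $z$ from its unflagged
inputs and all its flagged outputs. The former have deadline $\tau(z)-Aa_l/4$.
The latter satisfy $y\le Y(X)+g$, so their deadlines are at most
\[
t(X)+(3g/2+1/8)a_l\le\tau(z)-a_l/4 .
\]

This proves the claim. Every deadline has absolute value at most
$4WA^{d-1}+A^d/8$. A chain of dependencies thus has at most
$32WA^{d-1}+A^d\le A^{d+1}$ steps. Once the pivots of a CB are known, so are its
dummy bits, and (i) follows.

An unflagged top output $z$ depends only on flagged top outputs $z'$ with
$\tau(z')<\tau(z)$. These have $t(z')<t(z)$, which proves (ii).
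\end{proof}

For a fixed $\eta\in(0,1]$ and small $\Delta$, we choose from now on
\begin{equation}\label{eq:par}
g=\lceil5\log_2(1/\Delta)\rceil,\quad m=g^{\lceil2/\eta\rceil},\quad Q=m^2/5 .
\end{equation}
Then $m^\eta\ge g^2$, so for $g\ge100$ we have
\begin{equation}\label{eq:exp}
r\le Q^{2+\eta/2},\qquad A\le Q^{(1+\eta)/2},\qquad\gamma=Q^{-d}.
\end{equation}

\begin{theorem}\label{th:finite}
Fix $\epsilon\in(0,1)$ and $\eta\in(0,1]$. For all sufficiently small $\Delta$,
there is a coupled code of length $n\le\Delta^{-2-\eta}$ and rate at least
$1-\epsilon-\Delta$ whose block erasure probability is at most $\Delta$ after at
most $\Delta^{-1/2-\eta}$ parallel iterations. All CBs are obtained by
interleaving, shortening and puncturing one rate-$\frac13$ code of length
$(\log(1/\Delta))^{O(1/\eta)}$, and their total length is at most $12n$.
\end{theorem}
\begin{proof}
Take the least $d$ with $Q^{-d}\le\Delta/2$, so that $Q^d\le2Q/\Delta$. As $Q$ is
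polylogarithmic in $1/\Delta$, \eqref{eq:exp} gives $n_0\le\Delta^{-2-\eta}$ and
$A^{d+1}\le\Delta^{-1/2-\eta}$. Moreover, $\delta\le10\Delta^2\le\Delta/2$.

Design the stack for erasure probability $\epsilon$, transmit its external
inputs, and set all top outputs to zero. By Lemma~\ref{le:time}(i), every good
pattern is decoded in time. The same lemma shows that the transmitted bits
determine the whole configuration. The dimension of the code is therefore at
least $n_0-F-\gamma n_0$. Taking expectations in \eqref{eq:count}, and using
$F\le n_0$ on the other patterns, gives $F\le(\epsilon+\delta)n_0$. Hence the
gap is at most $\delta+\gamma\le\Delta$. There are at most $2n_0/r$ CBs, each of
length at most $6r$.
\end{proof}

\subsection{Density Evolution}
A stack has many short cycles, and Lemma~\ref{le:good}(c) relies on them. To
obtain an ensemble with exact DE, we place a stack with a constant number of
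levels inside a single CB.

For $p\in[0,1]$, design a stack in which the external inputs with $j_1=1$ have
erasure probability $p$, while the others have erasure probability $\epsilon$.
We call the former \emph{open}. There are $\nu=r^{d-1}$ open inputs.

\begin{lemma}\label{le:info}
Suppose that $(1-\epsilon)m^2\ge4$. There is a set $O$ of top outputs such that
no top output outside $O$ is flagged in any pattern, and the open inputs and $O$
can take arbitrary values while all frozen bits are zero.
\end{lemma}
\begin{proof}
Regard all bits, including the frozen ones, as linear forms in the external
inputs and dummy bits. Fix any pattern, good or not, and call a pivot
\emph{terminal} if it is not an input of another CB. We first show that the
unerased external inputs and the terminal pivots form a basis.

Their number is correct, because each $E(X)$ has $|E(X)|$ pivots. They span by
the usual successive cancellation argument. Specifically, we show by downward
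induction on the level that the terminal pivots, together with the unflagged
inputs of all CBs with label $\mathbf y$, determine all information bits of these
CBs. At level $d$ every pivot is terminal. At a lower level, take
$y\in\mathcal Y$ in increasing order. The unflagged outputs $y$ follow from the
unflagged inputs and the earlier pivots. They are the unflagged inputs of the
CBs with label $(\mathbf y,y)$, so by induction all outputs $y$ are determined.
In the end all pivots are known, which completes the induction.

Now take the pattern in which exactly the non-open inputs are erased, and let
$O$ be its flagged top outputs. At level 1, $E(X)$ has size $K-1$ and is regular
by \eqref{eq:d0}. Since
\[
c+2W\le\epsilon r+6W+1\le K-1-g ,
\]
all frozen bits and all outputs of level 1 are pivots. By the monotonicity of
pivots, the sets $E(X)$ at higher levels contain those of any other pattern.
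Hence $O$ contains every top output that is ever flagged. Comparison with a good
pattern also shows that all frozen bits are pivots. The basis thus contains the
open inputs, the frozen bits and $O$.
\end{proof}

Let $\mathcal C(p)$ be the code obtained by restricting the configurations of
this stack to the external inputs and $O$. By Lemma~\ref{le:time}(i), the
restriction is injective. Thus $\mathcal C(p)$ has length at most $2n_0$ and
dimension at least $n_0-F$. By Lemma~\ref{le:info}, its open inputs and $O$ lie
in an information set.

\begin{theorem}\label{th:de}
Fix $\epsilon\in(0,1)$ and $\eta\in(0,1]$. For all sufficiently small $\Delta$,
there is an information coupled base graph, with design gap at most $\Delta$ and
CBs of length $(\log(1/\Delta))^{O(1/\eta^2)}$, on which DE reaches residual at
most $\Delta$ within $\Delta^{-1/2-\eta}$ parallel iterations.
\end{theorem}
\begin{proof}
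Use \eqref{eq:par} with the constant $d=\lceil24/\eta\rceil$, and put
$\lambda=Q^{-(d-3)}\le1/2$. From \eqref{eq:exp} we get
\begin{equation}\label{eq:lam}
|O|\le\lambda\nu,\quad \nu\le\lambda^{-3},\quad
3A^{d+1}\le\lambda^{-1/2-3\eta/4}.
\end{equation}
Let $H$ be the least integer with $\lambda^H\le\Delta/2$, and let
$\sigma=\delta\nu^H$. Both $n_0$ and $1/\lambda$ are polylogarithmic in
$1/\Delta$. Hence $\delta\le\Delta^{5-o(1)}$ and $\sigma\le\Delta^{2-o(1)}$.

1) \emph{Base graph.} We define graphs $P_h(p)$ with $\nu^h$ open coordinates.
The graph $P_0(p)$ is a single bit fixed to zero; coupling to it is zero padding.
For $h\ge1$, take $\nu^{h-1}$ copies of $\mathcal C(p)$. Leave their open inputs
open and transmit their other inputs. For $z\in O$, let $p_z$ be the probability
that $z$ is flagged, and put $p_z'=\min\{1,p_z+\sigma\}$. Couple the $\nu^{h-1}$
copies of $z$ to the open coordinates of a separate copy of $P_{h-1}(p_z')$.

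Our base graph is $P_H(\epsilon)$ with its open coordinates transmitted. It is
information coupled by Lemma~\ref{le:info}. Since $|O|\le\nu/2$, induction shows
that it has at most $\nu^H\le n$ coupled bits.

2) \emph{Decoding.} Put $T_h=(3A^{d+1})^h$, $\beta_0=0$ and
$\beta_h=\delta+\nu\beta_{h-1}$, so that $\beta_h\le\sigma$ for $h\le H$.
Suppose that the messages entering the open coordinates of $P_h(p)$ have erasure
probability at most $p$. We claim that, $T_h$ iterations later, the erasure
probability $q$ of each message leaving them satisfies $pq\le\beta_h$, and every
other bit has a-posteriori erasure probability at most $\beta_h$.

This is clear for $h=0$. For $h\ge1$, by monotonicity we may assume that the
entering probability equals $p$. Treat the stages in increasing order. Suppose
that, in each copy of $\mathcal C(p)$, every output $z'$ of an earlier stage
receives a message whose erasure probability $q_{z'}$ satisfies
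$p'_{z'}q_{z'}\le\beta_{h-1}$. In DE these messages are independent of the
inputs of the CB. The probability that one of them is missing at a flagged
output is thus at most $\sum_{z'}p_{z'}q_{z'}\le\nu\beta_{h-1}$.

By Lemma~\ref{le:time}(ii), the next message sent on an output $z$ of the
current stage has erasure probability at most $p_z+\delta+\nu\beta_{h-1}$, and
hence at most $p_z'$. After $T_{h-1}$ further iterations, the induction
hypothesis provides the required messages for this stage too.

After the last stage, we use one more iteration. By Lemma~\ref{le:time}(i), each
input is then left erased with probability at most $\beta_h$. The total time is
at most $A^{d+1}(T_{h-1}+1)+1\le T_h$, which proves the claim. The final
residual is at most $2\sigma\le\Delta$, and by \eqref{eq:lam},
\[
T_H\le\big(2/(\lambda\Delta)\big)^{1/2+3\eta/4}\le\Delta^{-1/2-\eta}.
\]

3) \emph{Rate.} If $P_h(p)$ has $n'$ transmitted bits and design dimension $k'$,
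define its loss as $(1-\epsilon)n'+(1-p)\nu^h-k'$. We show that the loss is at
most $\nu^h\Delta_h$ for every $p$, where $\Delta_0=1$ and
\[
\Delta_h=2\delta r+\lambda(\sigma+\Delta_{h-1}).
\]
Taking expectations in \eqref{eq:count}, we see that $F+\sum_zp_z$ exceeds the
expected number of erased inputs by at most $2\delta n_0$. Each copy of
$\mathcal C(p)$ therefore contributes at most $2\delta n_0-\sum_zp_z$ to the
loss. The graph attached at $z$, together with its $\nu^{h-1}$ new coupled bits,
contributes at most $\nu^{h-1}(\Delta_{h-1}+p_z')$. Adding these contributions
and using $|O|\le\lambda\nu$ gives the recursion. The design gap is thus at most
$\Delta_H\le\lambda^H+4\delta r+\sigma\le\Delta$.
\end{proof}

\subsection{A Lower Bound for Shorter Components}
We now show that the component length in Theorem~\ref{th:de} cannot be made
sublogarithmic. The rate accounting below is a form of the matching condition
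\cite{AKB,MMU}. We combine it with a quadratic inequality for one decoder call.
Write $\phi(x)=x(1-x)$ and $\kappa=N^34^N$.

Consider a CB of length at most $N$ with generator matrix columns $c_j$. Let
$R(x)$ be the expected rank of its known columns. Suppose that its input
improves from $x$ to $x'=x+\rho$, with $\rho\ge0$. Put $f=f(x)$,
$\psi=f(x')-f(x)$, and
\begin{equation}\label{eq:D}
D=\sum\nolimits_j\rho_j(1-f_j)-R(x')+R(x).
\end{equation}

\begin{lemma}\label{le:local}
We have $D\ge0$ and
\[
\sum\nolimits_j\psi_j^2\phi(x_j')\le\sum\nolimits_j\rho_j^2\phi(f_j)+\kappa D .
\]
\end{lemma}
\begin{proof}
Independently make each coordinate \emph{old}, \emph{new} or absent, with
probabilities $x_j$, $\rho_j$ and $1-x_j'$. Let $S$ be the old set, and write
$\langle S\rangle$ for the span of its columns. Then $D$ is the expected number
of new columns outside $\langle S\rangle$, minus their expected rank modulo
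$\langle S\rangle$. Hence $D\ge\Pr(\mathcal B)$, where $\mathcal B$ is the event
that these columns are dependent modulo $\langle S\rangle$.

For $j\ne k$, let $J_{jk}$ be the probability that $c_j$ and $c_k$ are equal and
nonzero modulo $\langle S\setminus\{j,k\}\rangle$. Put $J_{jj}=0$. Then
$\rho_j\rho_kJ_{jk}\le D$.

The number $\psi_j$ is the probability that $j$ is determined by the other old
and new coordinates, but not by the other old ones alone. This event is
independent of the state of $j$. If $j$ is new, it implies $\mathcal B$, so
$\rho_j\psi_j\le D$.

Split $\psi_j=\psi_j'+\psi_j''$ according to whether or not a single new
coordinate suffices. We have $\psi_j'\le\sum_k\rho_kJ_{jk}$. In the second case,
$c_j$ is a minimal sum of at least two new columns modulo
$\langle S\setminus\{j\}\rangle$. If $j$ is old, this implies $\mathcal B$, so
$x_j\psi_j''\le D$. Using $\phi(x_j')\le\phi(x_j)+\rho_j$ and
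$\psi_j^2\le(\psi_j')^2+2\psi_j''$, we find
\begin{equation}\label{eq:sq}
\psi_j^2\phi(x_j')\le\phi(x_j)\Big(\sum\nolimits_k\rho_kJ_{jk}\Big)^2+3D .
\end{equation}

We expand the square. The indicator that $k$ is determined by the other old
coordinates has variance $\phi(f_k)$. Its covariance with the indicator that $j$
is old is $\phi(x_j)J_{jk}$. Bessel's inequality therefore gives
\begin{equation}\label{eq:diag}
\sum\nolimits_j\phi(x_j)J_{jk}^2\le\phi(f_k).
\end{equation}

For distinct $j,k,l$, we claim that
\begin{equation}\label{eq:cross}
\phi(x_j)J_{jk}J_{jl}\le4^{N-2}J_{kl}.
\end{equation}
Take a pattern $\omega$ of old coordinates counted by $J_{jk}$, and a pattern
$\omega'$ counted by $J_{jl}$. In the matroid of the columns, and outside
$\{j,k,l\}$, contract the coordinates that are old in both patterns and delete
those that are old in neither. In this minor, $j$ lies in a circuit with $k$ and
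in a circuit with $l$. Lying in a common circuit is transitive
\cite[Sec.~4.1]{Oxley}, so some circuit $C$ contains $k$ and $l$.

The contracted coordinates and $C\setminus\{k,l\}$ form a pattern counted by
$J_{kl}$. Its probability is at least $\phi(x_j)\Pr(\omega)\Pr(\omega')$. Indeed,
it agrees with $\omega$ and $\omega'$ wherever they agree, and either state of
any remaining coordinate $i$ has probability at least $\phi(x_i)$. Summing over
the at most $4^{N-2}$ pairs proves \eqref{eq:cross}.

Now sum \eqref{eq:sq} over $j$ and apply \eqref{eq:diag} and \eqref{eq:cross}.
The coefficient of $D$ is at most $3N+N^34^{N-2}\le\kappa$.
\end{proof}

\begin{theorem}\label{th:lower}
Consider any base graph with CBs of length at most $N$ and design gap at most
$\Delta$. Suppose that DE has residual at most $\xi\le\epsilon$ after $I$
iterations, where the CBs are decoded in parallel or serially in one fixed order.
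Then
\[
(I+1)(\Delta+2\xi)\ge\frac{\epsilon(1-\epsilon)(1-\xi/\epsilon)^2}{N^34^N}.
\]
\end{theorem}
\begin{proof}
By monotonicity, it suffices to treat a serial order. Let $x^s$ and $f^s$ be the
input and output of a CB at its $s$-th call, with $x^0=0$. Note that
$f_j^0\in\{0,1\}$. For a bit coupled between $a$ and $b$, where $a$ precedes $b$,
denote the outputs of $a$ and $b$ by $u_s$ and $v_s$. At call $s$, CB $a$ reads
$v_{s-1}$ and CB $b$ reads $u_s$.

First, sum \eqref{eq:D} over all calls with $s\le I+1$. A transmitted coordinate
contributes $(1-\epsilon)(1-f_j^0)$ to the first term. A coupled bit contributes
at most $1-(1-u_1)(1-v_0)$ for $s=1$, and exactly
\[
(1-u_{s-1})(1-v_{s-2})-(1-u_s)(1-v_{s-1})
\]
for $s\ge2$. Its total contribution is at most one. At the last call, $k_a-R(x)$
is at most the expected number of undetermined coordinates of CB $a$. These
numbers sum to at most $2n\xi$. With $j$ running over the transmitted
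coordinates, we obtain
\begin{equation}\label{eq:budget}
\sum D+(1-\epsilon)\sum\nolimits_jf_j^0\le n(\Delta+2\xi).
\end{equation}

Next, sum Lemma~\ref{le:local} over all calls with $s\le I$. The terms
$\rho_j^2\phi(f_j)$ vanish for $s=1$ and at transmitted coordinates. For
$s\ge2$, the term $(u_s-u_{s-1})^2\phi(v_{s-1})$ at $b$ occurs on the left side
for call $s$ of $a$. Likewise, the term $(v_{s-1}-v_{s-2})^2\phi(u_{s-1})$ at
$a$ occurs on the left side for call $s-1$ of $b$. After cancellation,
\eqref{eq:budget} gives
\[
\phi(\epsilon)\sum_j\Big[(f_j^0)^2+\sum_{s=1}^I(f_j^s-f_j^{s-1})^2\Big]
\le\kappa n(\Delta+2\xi).
\]
The average of $f_j^I$ over the transmitted coordinates is at least
$1-\xi/\epsilon$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Results and Discussions}
Table~\ref{tab} collects the DE results for design gap and residual at most
$\Delta$, with $\epsilon$ and $\eta$ fixed. By Theorem~\ref{th:lower}, reaching
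$I\le\Delta^{-1+\alpha}$ with a fixed $\alpha\in(0,1)$ requires
$N\ge(\alpha/2-o(1))\log_2(1/\Delta)$. By Theorem~\ref{th:de}, a polylogarithmic
$N$ suffices for every $\alpha<1/2$. Thus the shortest components that beat the
exponent one have length $(\log(1/\Delta))^{\Theta(1)}$. It also follows that
the factor $N^34^N$ in Theorem~\ref{th:lower} cannot be replaced by any
polynomial in $N$.

\begin{table}[ht]
\centering
\caption{Parallel Iterations Under DE on the BEC}\label{tab}
\begin{tabular}{|c|c|}
\hline
Component length & Number of iterations\\ \hline
bounded & $\Omega(1/\Delta)$ necessary\\
$o(\log(1/\Delta))$ & $\Delta^{-1+o(1)}$ necessary\\
$(\log(1/\Delta))^{O(1/\eta^2)}$ & $\Delta^{-1/2-\eta}$ sufficient\\ \hline
\end{tabular}
\end{table}

The saving is not hidden in the component decoders. Each call is a Gaussian
elimination of polylogarithmic size, so one iteration costs polylogarithmic work
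per transmitted bit. In Theorem~\ref{th:finite}, the saving also comes with
nearly the shortest possible code, since any code with a small block error
probability has length $\Omega(\Delta^{-2})$ \cite{PPV}. The upper bounds hold
for every schedule that visits each CB in each iteration, including the
feed-forward and feed-back schedule of \cite{Yang,PIC}.

The results are asymptotic, and the constants are far from practical values. Our
codes also differ from PIC-TCs in three ways. The components come from a random
matrix rather than a turbo code, the coupling is hierarchical rather than a
chain, and the coupled bits are not transmitted. We make no claim of fast
encoding for Theorem~\ref{th:finite}, whereas the codes of Theorem~\ref{th:de}
are encoded one CB at a time.

\section{Concluding Remarks}
In this paper, we showed that the $1/\Delta$ growth of the number of iterations
is not inherent to iterative decoding of coupled codes on the BEC. Unchanged
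component decoders of polylogarithmic length reach gap $\Delta$ in
$\Delta^{-1/2-\eta}$ parallel iterations, both at nearly optimal block length
and under exact DE with information coupling. Under DE, components of
sublogarithmic length cannot lower the exponent. We do not know whether the
exponent $1/2$ is optimal, and we have not treated other channels.

\end{document}
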